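\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\T}{\mathbb T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Block structures, corona conditions, and optimal preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
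\maketitle

\begin{abstract}
We consider positive definite matrices $A_n$ made of a fixed number of rectangular unilevel Toeplitz blocks, whose lengths are comparable and have diverging differences. The generating functions form a symbol $F$, with $F$ and $\log\det F$ integrable. The known approximations of $A_n$ discard certain Hankel corners. We ask when a preconditioner whose inverse vanishes on these corners can keep the condition number bounded. It is necessary that the outer factors of the leading blocks of $F$ satisfy a corona condition or, equivalently, that $F$ be comparable to a symbol with a block triangular outer factor. Under a hypothesis of $A_\infty$ type on the proper leading blocks this is also sufficient, and one explicit preconditioner works. Both requirements hold for every smooth symbol whose determinant has only zeros of finite order. For the block diagonal approximation we give a necessary and sufficient criterion without the extra hypothesis. Finally, for a family of $2\times2$ fractional symbols with a parameter $\gamma>0$ and length difference of order $n$, the best condition number in the class has exact order $(n/\log^2n)^{2\gamma}$. It equals $1$ for the transposed symbols, which have the same spectral distribution.
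\end{abstract}

\section{Introduction}

Coupled models whose unknowns live on grids of different lengths, and estimation problems in which some channels are recorded for longer than others, produce matrices $A_n=[T_{n_i,n_j}(f_{i,j})]_{i,j=1}^\nu$ with rectangular Toeplitz blocks. Each such block is a square Toeplitz matrix bordered by a flipped Hankel matrix, which we call its \emph{corner}. The corners do not affect the Weyl distribution of $\{A_n\}_n$ \cite{ASS,FAS}. Barakitis, Donatelli, Ferri, Loi, Serra-Capizzano and Sormani \cite{source} turn this fact into a preconditioning strategy. They delete the corners and cut what is left into independent block Toeplitz pieces, which gives a matrix $\widehat A_n$. They then approximate the pieces, for instance by circulants, which gives a matrix $S_n$.

A distribution does not see $o(n)$ outliers, and when $A_n$ is ill-conditioned these may tend to zero or to infinity. We therefore ask:
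\begin{quote}
\emph{For which symbols $F=(f_{i,j})$ can the corners be neglected without losing spectral equivalence?}
\end{quote}
To make the question independent of a particular construction, we admit every positive definite preconditioner whose inverse vanishes on the corners. This class contains all additive combinations of solvers for the block Toeplitz submatrices that survive the deletion. For lengths in exact rational proportion, it also contains $\widehat A_n$ and every positive definite $S_n$.

\subsection*{State of the art and novelty}

In \cite{source} it is proved that $\{S_n^{-1}A_n\}_n$ is weakly clustered at $1$. Distribution results have since been obtained for block Jacobi, Gauss--Seidel and Schwarz preconditioners of generalized locally Toeplitz sequences \cite{GRS,GS,RRS}. Such results do not bound condition numbers. The cost of cutting an ordinary block Toeplitz matrix is governed by the angle between past and future, characterized by Helson and Szeg\H{o} \cite{HS} for scalar symbols and by Treil and Volberg \cite{TV1} for matrix symbols. The corners pose a different problem: they couple the past of \emph{all} the components with the future of only \emph{some} of them. We know of no earlier treatment of it.

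Order the lengths decreasingly and let $F_k=(f_{i,j})_{i,j=1}^k=\Psi_k\Psi_k^*$ with $\Psi_k$ outer. Under the standing assumptions of Section~\ref{sec:setting}, we prove the following.
\begin{enumerate}
\item A preconditioner in the class can be optimal only if every $\Theta_k=\Psi_k^{-1}[\,I\ \ O\,]\Psi_{k+1}$ satisfies Carleson's corona condition. If $F_1,\dots,F_{\nu-1}$ satisfy a condition of $A_\infty$ type, the converse holds with an explicit preconditioner $M_n$ (Theorem~\ref{thm:main}).
\item For $\nu=2$, $M_n$ is the best preconditioner in the class at every size. If also $f_{1,1}$ is continuous and positive definite, its condition number tends to $(g+\sqrt{g^2-1})^2$, where $g$ is the least norm of a bounded analytic right inverse of $\Theta_1$.
\item The block diagonal approximation is optimal if and only if the corona conditions hold and $F_{\nu-1}$ is a Muckenhoupt $A_2$ weight (Theorem~\ref{thm:diag}). The symbol $F$ itself need not be in $A_2$.
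\item The corona condition fails for a family of continuous symbols built from fractional differences. For these we find the exact growth of the best condition number, which contains a squared logarithm (Theorem~\ref{thm:frac}).
\end{enumerate}

Several ingredients are classical. The formula defining $M_n$ is the local inverse formula for maximum determinant completions \cite{JL}, whose use in preconditioning is suggested in \cite{SM}. A block triangular outer factor expresses the absence of Granger feedback \cite{CC}, and $-\log\det(\Theta_k(0)\Theta_k(0)^*)$ is Geweke's measure of feedback \cite{Ge}. Our criterion requires that this quantity stay bounded when the origin is replaced by an arbitrary point of the disc.

Section~\ref{sec:setting} fixes the setting and recalls the tools. Section~\ref{sec:symbols} contains the results on symbols, and Section~\ref{sec:prec} those on preconditioning. Section~\ref{sec:examples} treats smooth and fractional examples analytically, and Section~\ref{sec:end} lists what remains open.

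\section{Problem setting and function-theoretic tools}\label{sec:setting}

Fix $\nu\ge2$ and positive integers $s_1,\dots,s_\nu$. Functions are defined on the unit circle $\T=\{z={\rm e}^{\iota\theta}\}$, with normalized Lebesgue measure. For an integrable matrix-valued $f$ with Fourier coefficients $\hat f_j$, let $T_{p,q}(f)=[\hat f_{a-b}]_{0\le a<p,\,0\le b<q}$ and $T_p=T_{p,p}$. Given functions $f_{i,j}$ of size $s_i\times s_j$, we set
\[
A_n=\big[T_{n_i,n_j}(f_{i,j})\big]_{i,j=1}^\nu,\qquad n=n_1+\dots+n_\nu,\qquad F_k=(f_{i,j})_{i,j=1}^k,\qquad F=F_\nu .
\]
The following assumptions are in force throughout.

\begin{assumption}\label{as1}
$F$ is a \emph{weight}: it is integrable, Hermitian positive definite (HPD) almost everywhere, and $\log\det F\in L^1$.
\end{assumption}

\begin{assumption}\label{as2}
$n_1>\dots>n_\nu>n_{\nu+1}:=0$, all the differences $n_k-n_{k+1}$ tend to infinity, and $n_1=O(n_\nu)$.
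\end{assumption}

Blocks of equal length can be merged, since the $s_i$ may differ. The ratios $n_i/n$ need not converge. By Fischer's inequality each $F_k$ is a weight, and hence so is the Schur complement of $F_k$ in $F_{k+1}$.

We write $\|\cdot\|$ for the $L^2$ norm and $\|u\|_W^2=\int u^*Wu$, with distance $\dist_W$. The notation $W\asymp W'$ means $cW\le W'\le CW$ with positive constants $c,C$. Let $\cL_k$ be the space of vector Laurent polynomials $u=(u^1,\dots,u^\nu)$, with $u^i$ taking values in $\mathbb C^{s_i}$, such that $u^{k+1}=\dots=u^\nu=0$. We omit the zero components when convenient, so that $\|u\|_F=\|u\|_{F_k}$ on $\cL_k$. By $\cL_k[a,b)$ and $\cL_k^{<b}$ we denote the subspaces with exponents in $[a,b)$ and in $(-\infty,b)$.

Identifying vectors with polynomials, $A_n$ acts on $\cV_n=\cR_1+\dots+\cR_\nu$, where
\[
\cR_k=\cL_k[0,n_k),\qquad \cR_k'=\cL_k[0,n_{k+1}),\qquad\text{and}\qquad u^*A_nu=\|u\|_F^2 .
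\]
Up to permutation, the principal submatrices of $A_n$ on $\cR_k$ and $\cR_k'$ are $T_{n_k}(F_k)$ and $T_{n_{k+1}}(F_k)$. The space $\cV_n$ is also the direct sum of the $\nu$ \emph{slabs} $\cL_k[n_{k+1},n_k)$.

\begin{definition}
The position $(a,b)$ of the block $(i,j)$ is a \emph{corner position} if $\max\{a,b\}\ge\min\{n_i,n_j\}$. Let $\cP_n$ be the set of HPD matrices $P$ such that $P^{-1}$ vanishes at all corner positions, and let
\[
\kappa_n=\inf_{P\in\cP_n}\kappa(P^{-1}A_n),\qquad \kappa=\lambda_{\max}/\lambda_{\min}.
\]
A sequence of HPD matrices $\{P_n\}_n$ is \emph{optimal} if $\kappa(P_n^{-1}A_n)$ is bounded.
\end{definition}

The corner positions are exactly those set to zero in the matrix $\widetilde A_n$ of \cite{source,FAS}.

\subsection{Outer factors, the corona theorem, and matrix weights}

Let $[\,\cdot\,]_+$ be the orthogonal projection of $L^2$ onto $H^2$. A square matrix function is \emph{outer} if its entries are in $H^2$ and its determinant is outer. Its inverse then belongs to the Smirnov class. A function of that class which is bounded on $\T$ belongs to $H^\infty$.

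\begin{theorem}[\cite{RR,WM}]\label{thm:outer}
Every weight can be written as $W=\Psi\Psi^*$ with $\Psi$ outer, uniquely up to a constant unitary right factor. The products $h\Psi$, with $h$ a row of polynomials, are dense in $H^2$. If $W$ is a trigonometric polynomial, then $\Psi$ is a polynomial. For every weight, the ratios $\det T_{N+1}(W)/\det T_N(W)$ decrease to $\exp\int\log\det W$.
\end{theorem}

By the density statement, every Laurent polynomial $x$ satisfies
\begin{equation}\label{eq:dist}
\inf\{\|x+y\|_W:\ y\text{ a Laurent polynomial with negative exponents}\}=\|[\Psi^*x]_+\| .
\end{equation}

\begin{theorem}[\cite{Ca,Fu}; {\cite[Appendix 3]{Ni}}]\label{thm:corona}
Let $\Theta\in H^\infty$ be of size $p\times q$, with $p\le q$. Then
\[
\sup_{0\ne h\in H^2}\frac{\|h\|}{\|[\Theta^*h]_+\|}=\inf\{\|G\|_\infty:\ G\in H^\infty,\ \Theta G=I\},
\]
where $\inf\emptyset=\infty$. This quantity is finite if and only if $\inf_{|\lambda|<1}\sigma_{\min}(\Theta(\lambda))>0$.
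\end{theorem}

Let $\av{\cdot}_J$ denote the average over $J\subset\T$. A weight $W$ belongs to $A_2$ if $W^{-1}\in L^1$ and the matrices $\av W_J^{1/2}\av{W^{-1}}_J^{1/2}$ are uniformly bounded over all arcs $J$.

\begin{theorem}[\cite{TV1}]\label{thm:TV}
A weight $W$ belongs to $A_2$ if and only if there is $C$ such that $\|[x]_+\|_W\le C\|x\|_W$ for all Laurent polynomials $x$.
\end{theorem}

Following \cite{Vo}, a weight $W$ belongs to $A_\infty$ if
\begin{equation}\label{eq:Ainf}
\det\av W_J\le C\exp\av{\log\det W}_J\qquad\text{for all arcs }J .
\end{equation}
This class contains $A_2$. It also contains the diagonal weights with entries of the form $\prod_j|z-z_j|^{\alpha_j}$, with finitely many distinct $z_j\in\T$ and arbitrary $\alpha_j>-1$. We enlarge it so as to cover all banded matrices.

\begin{definition}
A weight $W$ is \emph{regular} if $W\asymp V^*W_0V$, where $W_0\in A_\infty$ and both $V$ and $V^{-1}$ are matrix Laurent polynomials.
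\end{definition}

\section{Matrix-valued symbols and their leading blocks}\label{sec:symbols}

Write $F_k=\Psi_k\Psi_k^*$ with $\Psi_k$ outer. For $1\le k<\nu$, let $[\,I\ \ O\,]$ select the first $k$ of $k+1$ block rows, and set
\[
\Theta_k=\Psi_k^{-1}\,[\,I\ \ O\,]\,\Psi_{k+1}.
\]
Then $\Theta_k\Theta_k^*=I$ on $\T$, so $\Theta_k\in H^\infty$. Let $g_k\in[1,\infty]$ be the best constant in
\begin{equation}\label{eq:g}
\dist_F(x,\cL_k^{<0})\le g_k\,\dist_F(x,\cL_{k+1}^{<0}),\qquad x\in\cL_k .
\end{equation}
Multiplication by $z$ is an isometry, so $0$ can be replaced in \eqref{eq:g} by any integer.

\begin{theorem}\label{thm:symbol}
We have $g_k=\inf\{\|G\|_\infty:G\in H^\infty,\ \Theta_kG=I\}$. Moreover, the following are equivalent.
\begin{enumerate}
\item[(a)] $g_k<\infty$ for $k=1,\dots,\nu-1$.
\item[(b)] $\inf_{|\lambda|<1}\sigma_{\min}(\Theta_k(\lambda))>0$ for $k=1,\dots,\nu-1$.
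\item[(c)] $F\asymp LL^*$ for some block lower triangular outer function $L$.
\end{enumerate}
\end{theorem}

When these hold, we say that $F$ satisfies the \emph{corona condition}.

\begin{proof}
For $x\in\cL_k$ let $h=[\Psi_k^*x]_+$. We have $\Psi_{k+1}^*(x,0)=\Theta_k^*\Psi_k^*x$, and $\Theta_k^*$ leaves $(H^2)^\perp$ invariant. By \eqref{eq:dist}, the two distances in \eqref{eq:g} are therefore $\|h\|$ and $\|[\Theta_k^*h]_+\|$. On polynomials of bounded degree, the map $x\mapsto h$ is block triangular with invertible diagonal blocks $\Psi_k(0)^*$. Hence $h$ ranges over all polynomials. Theorem~\ref{thm:corona} now gives the formula for $g_k$ and the equivalence of (a) and (b).

Assume (c). By \eqref{eq:g}, property (a) is unchanged when $F$ is replaced by a comparable weight, so we may take $F=LL^*$. The leading blocks of $L$ are outer, because their determinants are factors of $\det L$. Thus they can serve as the $\Psi_k$, which gives $\Theta_k=[\,I\ \ O\,]$ and $g_k=1$.

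Assume (a). We construct block lower triangular outer functions $L_k$ with $L_kL_k^*\asymp F_k$, starting from $L_1=\Psi_1$. Given $L_k$, the function $\Psi_k^{-1}L_k$ is bounded on $\T$ and hence lies in $H^\infty$. Choose $G\in H^\infty$ with $\Theta_kG=I$, and put $X=\Psi_{k+1}G\Psi_k^{-1}L_k$. Then
\[
X\in H^2,\qquad [\,I\ \ O\,]X=L_k,\qquad XX^*\le CF_{k+1}.
\]
Let $S=YY^*$, with $Y$ outer, be the Schur complement of $F_k$ in $F_{k+1}$. Append to $X$ the block column $\binom{O}{Y}$. The result $L_{k+1}$ is block lower triangular and outer.

At a fixed point of $\T$, completing the square splits any vector $u=(x,y)$ as $u=(x',0)+u''$, with
\[
u''^*F_{k+1}u''=y^*Sy,\qquad u^*F_{k+1}u=x'^*F_kx'+y^*Sy .
\]
Therefore $|L_{k+1}^*u|^2=|X^*u|^2+y^*Sy\le(C+1)u^*F_{k+1}u$. Conversely,
\[
|L_k^*x'|=|X^*(u-u'')|\le|X^*u|+(Cy^*Sy)^{1/2},
\]
and $L_kL_k^*\asymp F_k$ gives $u^*F_{k+1}u\le C'|L_{k+1}^*u|^2$.
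\end{proof}

The constants $g_k$ involve an infinite past, whereas $A_n$ contains only a finite one. The next lemma connects the two. Its second step adapts an argument of \cite[Lemma 6.1]{TV2} from Poisson averages to averages over arcs.

\begin{lemma}\label{lem:cut}
Let $W$ be a regular weight and let $K$ be a positive integer. There is $C$ with the following property for all large $m$. For every Laurent polynomial $x$ with exponents less than $Km$, there is a polynomial $\xi$ with nonnegative exponents such that
\[
x-\xi\text{ has only exponents less than }m,\qquad \|\xi\|_W\le C\|x\|_W .
\]
If $W$ is continuous and everywhere positive definite, any $C>1$ can be taken.
\end{lemma}

\begin{proof}
Fix a smooth $\chi$ with $0\le\chi\le1$, supported in $(1/3,K+2)$ and equal to $1$ on $[2/3,K+1]$. For $x=\sum_jx_jz^j$ let $\cC_mx=\sum_j\chi(j/m)x_jz^j$. In Steps 1--3 we take $W=\Psi\Psi^*\in A_\infty$, of order $d$, and prove
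\begin{equation}\label{eq:cut}
\|\cC_mx\|_W\le C\|x\|_W\qquad\text{if the exponents of $x$ are at most }N=(K+1)m .
\end{equation}

\emph{Step 1.} Let $J\subset J'$ be arcs with $|J'|=2|J|$. By \eqref{eq:Ainf} and the concavity of $\log\det$,
\[
\det\av W_{J'}\le C\big(\det\av W_J\,\det\av W_{J'\setminus J}\big)^{1/2}\le C\big(2^d\det\av W_J\,\det\av W_{J'}\big)^{1/2}.
\]
So the eigenvalues of $\av W_J^{-1}\av W_{J'}$, which are at least $1/2$, have bounded product. Hence $\av W_{J'}\le D\av W_J$ for a constant $D$.

\emph{Step 2.} Let $r={\rm e}^{-1/m}$ and $\zeta\in\T$. Let $J_0\subset J_1\subset\cdots$ be arcs centered at $\zeta$, each twice as long as the preceding one, with $|J_0|\asymp1/m$ and with the last one equal to $\T$. We claim that
\begin{equation}\label{eq:avg}
\av W_{J_0}\le C\,\Psi(r\zeta)\Psi(r\zeta)^* .
\end{equation}
Both \eqref{eq:Ainf} and \eqref{eq:avg} are invariant under constant congruences, so assume $\av W_{J_0}=I$. Then $2^{-j}I\le\av W_{J_j}\le D^jI$. Consider the nonnegative functions
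\[
a=\log(1+\operatorname{tr}W),\qquad b=d\,a-\log\det W .
\]
By Jensen's inequality and \eqref{eq:Ainf}, their averages over $J_j$ are at most $C(j+1)$. The Poisson kernel at $r\zeta$ is at most $C\sum_j2^{-j}\mathbf 1_{J_j}/|J_j|$, so the Poisson integrals of $a$ and $b$ at $r\zeta$ are bounded.

The logarithm of the modulus of an $H^2$ function is dominated by its Poisson integral, with equality for outer functions. Hence the entries of $\Psi(r\zeta)$ are bounded above and $|\det\Psi(r\zeta)|$ is bounded below. This proves \eqref{eq:avg}.

\emph{Step 3.} Put $\tilde x=\sum_jr^{N-j}x_jz^j$. Then $\cC_mx=k_m*\tilde x$, where $k_m$ has Fourier coefficients $\chi(j/m){\rm e}^{K+1-j/m}$. Poisson summation gives $|k_m({\rm e}^{\iota\theta})|\le C_qm(1+m|\theta|)^{-q}$ for $|\theta|\le\pi$ and every $q$. In particular $\int|k_m|\le C$. Taking $2^q>4D$ and summing over the arcs $J_j$, Steps 1 and 2 give
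\[
\int|k_m(z\bar\zeta)|\,W(z)\le C\av W_{J_0}\le C\,\Psi(r\zeta)\Psi(r\zeta)^* ,
\]
where the integral is taken in $z$. The row polynomial $h=\sum_jx_j^*z^{N-j}$ satisfies $h(\zeta)=\zeta^Nx(\zeta)^*$ and $h(r\zeta)=\zeta^N\tilde x(\zeta)^*$ on $\T$. By the Cauchy--Schwarz inequality and Fubini's theorem,
\[
\|\cC_mx\|_W^2\le C\int|(h\Psi)(r\zeta)|^2\le C\|h\Psi\|^2=C\|x\|_W^2 .
\]

\emph{Step 4.} Now let $W\asymp V^*W_0V$, with the exponents of $V^{\pm1}$ in $[-e,e]$, and let $m\ge3e$. Take $\xi=V^{-1}\cC_m(Vx)$. Its exponents exceed $m/3-e\ge0$, and those of $x-\xi$ are less than $2m/3+e\le m$. The norm bound is \eqref{eq:cut} for $W_0$.

Finally, let $W$ be continuous and positive definite. On $L^2$ the operator $\cC_m$ is a contraction, and its commutator with multiplication by $z^j$ has norm $O(|j|/m)$. By uniform approximation, its commutator with $W^{1/2}$ tends to zero in norm. Thus $\xi=\cC_mx$ satisfies $\|\xi\|_W\le(1+o(1))\|x\|_W$, uniformly in $x$.
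\end{proof}

\section{Approximation and optimal preconditioning}\label{sec:prec}

Let $[\,\cdot\,]^0$ denote the extension by zeros, to $\cV_n$, of a matrix acting on $\cR_k$ or on $\cR_k'$. Define
\begin{equation}\label{eq:M}
M_n^{-1}=\sum_{k=1}^{\nu}\big[T_{n_k}(F_k)^{-1}\big]^0-\sum_{k=1}^{\nu-1}\big[T_{n_{k+1}}(F_k)^{-1}\big]^0 .
\end{equation}
The right-hand side vanishes at the corner positions, and we show below that it is HPD. Let $\Pi_k$ be the $F$-orthogonal projection of $\cV_n$ onto $\cW_k=\cR_k\ominus\cR_k'$, the complement being taken in the same inner product. Then \eqref{eq:M} reads
\begin{equation}\label{eq:proj}
M_n^{-1}A_n=\Pi_1+\dots+\Pi_\nu .
\end{equation}
For $u\in\cV_n$, let $\tau_ku\in\cL_k$ be the sum of the terms of $u$ with exponent at least $n_{k+1}$. Set
\[
\Gamma_n=\max_{1\le k<\nu}\ \max_{0\ne u\in\cV_n}\frac{\dist_F(\tau_ku,\cR_k')}{\|u\|_F}.
\]
We first show that this one number controls the whole class $\cP_n$. The upper bound is the usual stable splitting argument \cite{TW}. The equality for $\nu=2$ is an overlapping counterpart of the optimal block scaling theorem of \cite{ELS}.

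\begin{proposition}\label{prop:finite}
We have $M_n\in\cP_n$ and
\[
\Gamma_n^2\le\kappa_n\le\kappa(M_n^{-1}A_n)\le\nu^2(1+\Gamma_n)^{2\nu-2}.
\]
If $\nu=2$, then $\kappa_n=\kappa(M_n^{-1}A_n)=\big(\Gamma_n+\sqrt{\Gamma_n^2-1}\big)^2$.
\end{proposition}

\begin{proof}
Let $P\in\cP_n$ with $aP\le A_n\le bP$, and put $Q=P^{-1}$. Fix $k<\nu$, and let $Z$ consist of the columns of the identity with exponent at least $n_{k+1}$. The $P$-orthogonal projection of $u\in\cV_n$ onto the range of $QZ$ is
\begin{equation}\label{eq:xi}
\xi=QZ(Z^*QZ)^{-1}Z^*u .
\end{equation}
The entries of $QZ$ in the components $k+1,\dots,\nu$ lie at corner positions, so they vanish. Since also $Z^*\xi=Z^*u$, we get $\xi\in\tau_ku+\cR_k'$. Moreover
\[
\|\xi\|_F^2\le b\,\xi^*P\xi\le b\,u^*Pu\le(b/a)\|u\|_F^2 .
\]
Hence $\Gamma_n^2\le\kappa_n$.

For the upper bound, start from $u_1=u$. Suppose that $u_k\in\cV_n$ has exponents less than $n_k$, with $k<\nu$. Let $v_k$ be the element of least $F$-norm in $\tau_ku_k+\cR_k'$. Then $v_k\in\cW_k$ and $\|v_k\|_F\le\Gamma_n\|u_k\|_F$, and $u_{k+1}=u_k-v_k$ has exponents less than $n_{k+1}$. With $v_\nu=u_\nu\in\cW_\nu$, we obtain $u=\sum_kv_k$ and $\|v_k\|_F\le(1+\Gamma_n)^{\nu-1}\|u\|_F$. Therefore
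\[
\|u\|_F^2=\sum_k\langle v_k,\Pi_ku\rangle_F\le\sqrt\nu\,(1+\Gamma_n)^{\nu-1}\|u\|_F\Big(\sum_k\|\Pi_ku\|_F^2\Big)^{1/2}.
\]
So the spectrum of \eqref{eq:proj} lies in $[\nu^{-1}(1+\Gamma_n)^{2-2\nu},\,\nu]$. In particular \eqref{eq:M} is HPD.

Let $\nu=2$. Then $\cV_n$ is the direct sum of $\cW_1$ and $\cW_2$. Let $\rho$ be the cosine of the least angle between them. The projection $u\mapsto v_1$ onto $\cW_1$ along $\cW_2$ has norm $\Gamma_n=(1-\rho^2)^{-1/2}$, and the extreme eigenvalues of $\Pi_1+\Pi_2$ are $1\pm\rho$. Thus
\[
\kappa(M_n^{-1}A_n)=\frac{1+\rho}{1-\rho}=\Big(\Gamma_n+\sqrt{\Gamma_n^2-1}\Big)^2 .
\]
To see that no $P\in\cP_n$ does better, we may assume $\rho>0$. Take unit vectors $w_i\in\cW_i$ with $\Pi_2w_1=\rho w_2$. Both are orthogonal to $\cR_1'$, because $\cR_1'\subset\cW_2$. For $u=w_1-w_2$, the vector \eqref{eq:xi} lies in $w_1+\cR_1'$. The reflected vector $2\xi-u$ has the same $P$-norm as $u$ and lies in $w_1+w_2+\cR_1'$. Hence
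\[
2+2\rho\le\|2\xi-u\|_F^2\le(b/a)\|u\|_F^2=(b/a)(2-2\rho).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as1} and \ref{as2} hold.
\begin{enumerate}
\item We have $\liminf_n\kappa_n\ge\max_kg_k^2$. In particular, if the corona condition fails, then $\kappa(P_n^{-1}A_n)\to\infty$ for every choice of $P_n\in\cP_n$.
\item If $F_1,\dots,F_{\nu-1}$ are regular, the following are equivalent:
\begin{enumerate}
\item[(a)] some sequence $P_n\in\cP_n$ is optimal;
\item[(b)] $\{M_n\}_n$ is optimal;
\item[(c)] $F$ satisfies the corona condition.
\end{enumerate}
\item If $\nu=2$ and $f_{1,1}$ is continuous and everywhere positive definite, then
\[
\lim_{n}\kappa_n=\lim_{n}\kappa(M_n^{-1}A_n)=\Big(g_1+\sqrt{g_1^2-1}\Big)^2\in[1,\infty].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $k<\nu$ and write $m=n_{k+1}$. Fix $x\in\cL_k[0,\infty)$ and $y\in\cL_{k+1}^{<0}$. By Assumption~\ref{as2}, for large $n$ the vector $u=z^m(x+y)$ lies in $\cV_n$, and $\tau_ku=z^mx$. Hence
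\[
\dist_F(x,\cL_k^{<0})\le\dist_F(\tau_ku,\cR_k')\le\Gamma_n\|x+y\|_F .
\]
Taking the lower limit in $n$, and then the infimum in $y$, gives
\begin{equation}\label{eq:low}
\liminf_n\Gamma_n\ge g_k .
\end{equation}
Item 1 follows from Proposition~\ref{prop:finite}, and with it (a)$\Rightarrow$(c). The implication (b)$\Rightarrow$(a) is immediate.

Assume (c), and let $u\in\cV_n$. Applying \eqref{eq:g} with the indices $k,\dots,\nu-1$ in turn, we find
\begin{equation}\label{eq:chain}
\dist_F(\tau_ku,\cL_k^{<m})\le g_k\cdots g_{\nu-1}\dist_F(\tau_ku,\cL_\nu^{<m})\le g_k\cdots g_{\nu-1}\|u\|_F .
\end{equation}
Choose $K$ with $n_1\le Kn_\nu$. For any $y\in\cL_k^{<m}$, Lemma~\ref{lem:cut} applied to $F_k$ and to $\tau_ku+y$ gives $\xi\in\tau_ku+\cR_k'$ with $\|\xi\|_F\le C\|\tau_ku+y\|_F$. Together with \eqref{eq:chain}, this yields
\begin{equation}\label{eq:up}
\limsup_n\Gamma_n\le C\,g_1\cdots g_{\nu-1},
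\end{equation}
and (b) follows from Proposition~\ref{prop:finite}.

In item 3, inequality \eqref{eq:up} holds with every $C>1$. With \eqref{eq:low} this gives $\Gamma_n\to g_1$, and the last formula of Proposition~\ref{prop:finite} applies.
\end{proof}

\begin{remark}
We have $M_n^{-1}\le\sum_k[T_{n_k}(F_k)^{-1}]^0\le\nu A_n^{-1}$. So if $\{M_n\}_n$ is optimal and $B_{k,n}\asymp T_{n_k}(F_k)$ uniformly in $n$, then the additive Schwarz preconditioner with inverse $\sum_k[B_{k,n}^{-1}]^0$ is optimal too. In this way optimal preconditioners for ordinary block Toeplitz matrices carry over to $A_n$. The matrix $M_n^{-1}$ itself can be applied in $O(n\log n)$ operations by the Gohberg--Heinig formula \cite{GH}, once the first and last block columns of the inverses in \eqref{eq:M} have been computed.
\end{remark}

The weak clustering obtained in \cite{source} holds for $M_n$ as well, whether or not the corona condition is satisfied.

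\begin{proposition}\label{prop:cluster}
For every $\epsilon>0$, only $o(n)$ eigenvalues of $M_n^{-1}A_n$ lie outside $(1-\epsilon,1+\epsilon)$.
\end{proposition}

\begin{proof}
Let $\omega_k=\int\log\det F_k$ and $\Omega=\sum_k(n_k-n_{k+1})\omega_k$. Let $\Sigma_k$ be the Schur complement of $T_{n_{k+1}}(F_k)$ in $T_{n_k}(F_k)$, with $\Sigma_\nu=T_{n_\nu}(F)$. Block inversion in \eqref{eq:M} gives $M_n^{-1}=U(\bigoplus_k\Sigma_k^{-1})U^*$, with $U$ unit block triangular with respect to the slabs. Hence $\log\det M_n=\Omega+o(n)$ by Theorem~\ref{thm:outer}.

Now compute $\det A_n$ by block elimination in order of decreasing exponent. At an exponent in $[n_{k+1},n_k)$, all the vectors already eliminated lie in $\cL_k$. The determinant of the pivot is therefore at least $\det T_{n_1+1}(F_k)/\det T_{n_1}(F_k)\ge{\rm e}^{\omega_k}$. Thus $\log\det A_n\ge\Omega$.

By \eqref{eq:proj}, the trace of $M_n^{-1}A_n$ equals its order. Its eigenvalues therefore satisfy
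\[
\sum_j(\lambda_j-1-\log\lambda_j)=\log\det M_n-\log\det A_n\le o(n).
\]
The terms are nonnegative, and bounded away from zero when $|\lambda_j-1|\ge\epsilon$.
\end{proof}

We turn to approximations without overlap. Call a matrix \emph{slab diagonal} if it is block diagonal with respect to the slabs. Every HPD slab diagonal matrix lies in $\cP_n$. Let $D_n$ be the slab diagonal part of $A_n$, which up to permutation is $\bigoplus_kT_{n_k-n_{k+1}}(F_k)$. For lengths in exact rational proportion, the matrices $\widehat A_n$ and $S_n$ of \cite{source} are slab diagonal. If $n_k=(\nu+1-k)n_\nu$, then $\widehat A_n=D_n$.

\begin{theorem}\label{thm:diag}
Under Assumptions \ref{as1} and \ref{as2} alone, the following are equivalent.
\begin{enumerate}
\item[(a)] Some sequence of HPD slab diagonal matrices is optimal.
\item[(b)] $\{D_n\}_n$ is optimal.
\item[(c)] $F_{\nu-1}\in A_2$ and $F$ satisfies the corona condition.
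\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (b) implies (a). Let $\{P_n\}_n$ be as in (a). The corona condition follows from item 1 of Theorem~\ref{thm:main}. The projection $\tau_{\nu-1}$ is $P_n$-orthogonal, so $\|\tau_{\nu-1}u\|_F^2\le\kappa(P_n^{-1}A_n)\|u\|_F^2$. Taking $u=z^{n_\nu}x$, with $x\in\cL_{\nu-1}$ fixed and $n$ large, gives $\|[x]_+\|_{F}\le C\|x\|_{F}$. By Theorem~\ref{thm:TV}, $F_{\nu-1}\in A_2$.

Assume (c). For $k<\nu$, Theorem~\ref{thm:TV} and \eqref{eq:chain} give
\[
\|\tau_ku\|_F\le C\dist_F(\tau_ku,\cL_k^{<n_{k+1}})\le C'\|u\|_F .
\]
With $\tau_0=0$ and $\tau_\nu=I$, we have $u^*D_nu=\sum_k\|(\tau_k-\tau_{k-1})u\|_F^2$. Hence $D_n\le C''A_n$, while $A_n\le\nu D_n$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{remark}
For $\nu=2$ the same argument gives a Helson--Szeg\H{o} theorem for subprocesses. The whole past $\cL_2^{<0}$ and the partial future $\cL_1[0,\infty)$ are at a positive angle in the $F$-norm if and only if $F_1\in A_2$ and $g_1<\infty$.
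\end{remark}

\section{Examples}\label{sec:examples}

We first treat smooth symbols, which include all positive definite structures with banded blocks. We then consider dense blocks coming from fractional operators.

\subsection{Banded blocks and smooth symbols}

\begin{corollary}\label{cor:smooth}
Let $F\in C^\infty$, and suppose that $\det F$ has only zeros of finite order. Then every $F_k$ is regular, the corona condition holds, and $\{M_n\}_n$ is optimal. An optimal slab diagonal sequence exists if and only if $\det F_{\nu-1}$ has no zeros.
\end{corollary}

\begin{proof}
The zeros $z_j$ of $\det F$ are finitely many, and $F\ge c\,qI$ with $q=\prod_j|z-z_j|^{2N}$ for some $N$. By Hermite interpolation there is a Hermitian trigonometric polynomial $H$ such that $(F-H)/q$ is continuous. Approximate this function uniformly, within $c/2$, by a Hermitian trigonometric polynomial $H'$. Then $F\asymp H+qH'$. For regularity and the corona condition we may therefore assume that $F$ is a trigonometric polynomial.

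Each $\Psi_k$ is then a polynomial. Its Smith form $\Psi_k=U_1\Delta U_2$, with $U_1,U_2$ unimodular and $\Delta$ diagonal, gives $F_k\asymp U_1\Delta\Delta^*U_1^*$. Hence $F_k$ is regular. The function $\Theta_k$ is rational and bounded, so it is continuous on the closed disc. It has full row rank in the open disc, where $\Psi_k$ and $\Psi_{k+1}$ are invertible, and on $\T$, where $\Theta_k\Theta_k^*=I$. The corona condition follows by compactness, and Theorem~\ref{thm:main} applies.

Finally, a smooth weight lies in $A_2$ exactly when it is nowhere singular, since otherwise its inverse is not integrable. Theorem~\ref{thm:diag} gives the last claim.
\end{proof}

\subsection{Blocks from fractional operators}

\begin{example}
Consider Example 1 of \cite{source}, with the longer block placed first, so that $n_1=2n_2$. For $0\le\theta\le2\pi$,
\[
f_{1,1}=4-2\cos\theta,\qquad |f_{1,2}|=|1-z|,\qquad f_{2,2}=2|1-z|^{3/2}\cos\frac{\pi-\theta}4 .
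\]
Here $2|f_{1,2}|^2\le f_{1,1}f_{2,2}$, so $F\asymp\operatorname{diag}(1,|1-z|^{3/2})$. By Theorems~\ref{thm:symbol} and~\ref{thm:diag}, the sequence $\widehat A_n=D_n$ is optimal, although $F\notin A_2$. Any unbounded growth of the preconditioned condition number in that example is thus due to the circulant step.
\end{example}

A fractional operator in the coupling has a very different effect. For $\beta,\gamma>0$ let
\begin{equation}\label{eq:frac}
F=\begin{pmatrix}1&\phi\\ \bar\phi&|\phi|^2+|1-z|^{2\alpha}\end{pmatrix},\qquad \phi=(1-z)^\beta,\qquad\alpha=\beta+\gamma .
\end{equation}
The energy $\|(x,y)\|_F^2=\|x+\phi y\|^2+\|(1-z)^\alpha y\|^2$ is a least squares functional in two Gr\"unwald--Letnikov differences. The symbol is continuous, and $F_1=1$.

\begin{example}
Let $\beta=1$. If $y$ has negative exponents, then $[\phi y]_+=-y_{-1}$. By \eqref{eq:dist}, the infimum of $\|(1-z)^\alpha y\|$ for given $y_{-1}$ is $|y_{-1}|$. Hence $\dist_F(x,\cL_2^{<0})^2=\frac12|x_0|^2+\sum_{j\ge1}|x_j|^2$ for $x\in\cL_1$. So $g_1=\sqrt2$, and $\kappa_n\to3+2\sqrt2$ for every $\gamma>0$.
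\end{example}

\begin{theorem}\label{thm:frac}
Let $F$ be given by \eqref{eq:frac} with $0<\beta<1$ and $\gamma>0$, and let $n_2\asymp n_1-n_2\asymp n$. Then
\[
\kappa_n=\kappa(M_n^{-1}A_n)\asymp\Big(\frac n{\log^2n}\Big)^{2\gamma}.
\]
For the transposed symbol $F(z)^T=F(\bar z)$, we have instead $\kappa_n=1$ for all $n$.
\end{theorem}

\begin{proof}
For the transposed symbol, $f_{1,2}=\bar\phi$ has no Fourier coefficients of positive index. Thus $A_n=D_n\in\cP_n$ and $\kappa_n=1$.

Now consider \eqref{eq:frac}, and write $m=n_2$ and $\ell=n_1-n_2$. All constants below are independent of $n$, which is large. Given $y=\sum_{0\le i<m}y_iz^i$, let
\[
p(t)=\sum_{0\le i<m}y_{m-1-i}t^i,\qquad\Phi_p(w)=\int_0^1t^{w-1}(1-t)^\beta p(t)\,{\rm d}t\quad(\re w>0).
\]
Euler's beta integral gives $\hat\phi_j=-\frac{\sin\pi\beta}\pi\int_0^1t^{j-\beta-1}(1-t)^\beta\,{\rm d}t$ for $j\ge1$. So for $j\ge0$ the coefficient of $z^{m+j}$ in $\phi y$ is
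\[
b_j=-\frac{\sin\pi\beta}\pi\,\Phi_p(w_j),\qquad w_j=j+1-\beta .
\]
Define
\begin{equation}\label{eq:Lambda}
\Lambda^2=\sup_{p\ne0,\ \deg p<m}\ \frac{\sum_{0\le j<\ell}|b_j|^2}{\sum_{j\ge\ell}|b_j|^2+\|(1-z)^\alpha p\|^2}.
\end{equation}
For $u=(x,y)\in\cV_n$, the denominator is at most $\|u\|_F^2$. Since $F_1=1$,
\[
\dist_F(\tau_1u,\cR_1')=\|\tau_1u\|\le\|x+\phi y\|+\Big(\sum_{j<\ell}|b_j|^2\Big)^{1/2}.
\]
Hence $\Gamma_n\le1+\Lambda$. Choosing $x$ to cancel the first $n_1$ coefficients of $\phi y$ gives $\Gamma_n\ge\Lambda$. By Proposition~\ref{prop:finite}, it suffices to prove $\Lambda\asymp\mu^\gamma$, where
\[
N=\lceil(\alpha+2)\log_2n\rceil,\qquad\eta=\frac{12N}{\min\{m,\ell\}},\qquad\mu=\frac1{N\eta}\asymp\frac n{\log^2n}.
\]

\emph{Lower bound.} Let $p$ be the Taylor polynomial of degree $m-1$ of
\[
p_0(t)=\Big(\frac{1-t}{1+\eta-t}\Big)^N\big(1+\mu(1-t)\big)^{-q},\qquad q=\lceil\alpha\rceil+1 .
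\]
This function is holomorphic for $|t|\le1+\eta/2$, and bounded by $2^q3^N$ on the boundary of that disc. By Cauchy's estimates, on the closed unit disc
\[
|p-p_0|\le C\eta^{-1}3^N{\rm e}^{-m\eta/4}\le Cn2^{-N}\le Cn^{-\alpha-1}.
\]
Consequently $|\Phi_p(w_j)-\Phi_{p_0}(w_j)|\le Cn^{-\alpha-1}/(j+1)$. These errors are negligible in what follows.

On $\T$ we have $|p_0|\le\min\{1,(\mu|1-z|)^{-q}\}$, so $\|(1-z)^\alpha p_0\|^2\le C\mu^{-2\alpha-1}$. For $j\ge\ell$ we have $t^{j/2}p_0(t)\le2^{-N}$ on $[0,1]$, as one sees by treating $t\ge1-\eta$ and $t<1-\eta$ separately. Hence $|\Phi_{p_0}(w_j)|\le C2^{-N}/j$, and the denominator in \eqref{eq:Lambda} is at most $C\mu^{-2\alpha-1}$.

Next, $p_0\ge0$ on $[0,1]$, and $p_0\ge{\rm e}^{-1}3^{-q}$ where $1/\mu\le1-t\le2/\mu$. So $\Phi_{p_0}(w_j)\ge c\mu^{-\beta-1}$ for $0\le j\le\mu$, and the numerator is at least $c\mu^{-2\beta-1}$. Thus $\Lambda\ge c\mu^\gamma$.

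\emph{Upper bound.} Let the denominator in \eqref{eq:Lambda} be $1$, and write $\Phi=\Phi_p$. The pointwise bound for $H^2$ functions gives
\begin{equation}\label{eq:point}
|1-t|^\alpha|p(t)|\le(1-|t|)^{-1/2},\qquad|t|<1 .
\end{equation}
Fix an integer $r\ge2\gamma$. We show that $\Phi$ is small beyond $3\ell$, and then propagate this smallness towards the origin.

\emph{Step 1.} By \eqref{eq:point}, $|p|\le m^{\alpha+1/2}$ on $|t|=1-1/m$. Since $\deg p<m$, the maximum principle for $t^{1-m}p(t)$ outside that circle gives $|p|\le{\rm e}\,m^{\alpha+1/2}$ on the unit disc. Therefore
\begin{equation}\label{eq:apriori}
|\Phi(w)|\le Cn^{\gamma-1/2}\qquad(\re w\ge\ell),
\end{equation}
and $|\Phi'|\le Cn^{\gamma-3/2}$ on $[2\ell,\infty)$.

Let $\epsilon=\min\{\gamma,1\}/2$ and $w\ge2\ell$. Because $\sum_{j\ge\ell}|b_j|^2\le1$, one of the first $\lceil n^{1-\epsilon}\rceil$ points $w_j$ following $w$ satisfies $|\Phi(w_j)|\le Cn^{(\epsilon-1)/2}$. With the bound on $\Phi'$, this gives $|\Phi(w)|\le Cn^{\gamma-1/2-\epsilon}$.

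For $w\ge3\ell$, apply the two-constants theorem in the upper and lower halves of the disc of radius $\ell$ centered at $w$. We use the last bound on the real diameter and \eqref{eq:apriori} on the circle. Cauchy's estimates on the concentric disc of radius $\ell/2$ then give a fixed $\delta>0$ such that
\begin{equation}\label{eq:far}
|\Phi^{(i)}(w)|\le Cn^{\gamma-i-1/2-\delta}\qquad(w\ge3\ell,\ 0\le i\le r).
\end{equation}

\emph{Step 2.} Put $\psi(t)=(1-t)^\beta p(t)$ and
\[
H(\zeta)=\zeta^{-r-1}\int_0^\infty(-v)^r{\rm e}^{-v\zeta}\,\psi({\rm e}^{-v/\zeta})\,{\rm d}v,\qquad a=\re\zeta>0 .
\]
This function is holomorphic, and the substitution $t={\rm e}^{-v/\zeta}$ shows that $H(\zeta)=\Phi^{(r)}(\zeta^2)$ for $\zeta>0$. By \eqref{eq:point}, $|\psi({\rm e}^{-v/\zeta})|\le(1+|\zeta|^2/(va))^{\gamma+1/2}$. Hence, for $a\ge\frac12\sqrt{1-\beta}$,
\[
|H(\zeta)|\le C|\zeta|^{-r-1}a^{-r-1}\big(1+|\zeta|^{2\gamma+1}\big)\le Ca^{2\gamma-2r-1},
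\]
where we used $r\ge2\gamma$ and $|\zeta|\ge a$.

Fix $w\in[1-\beta,3\ell)$. In the half-plane $\re\zeta\ge\sqrt w/2$ we have $|H|\le Cw^{\gamma-r-1/2}$. On the ray $[\sqrt{3\ell},\infty)$, estimate \eqref{eq:far} improves this bound by a factor $Cn^{-\delta}$. In the half-plane slit along this ray, the harmonic measure of the ray at the point $\sqrt w$ is
\[
\frac2\pi\arcsin\frac{\sqrt w/2}{\sqrt{3\ell}-\sqrt w/2}\ge c\sqrt{w/n}.
\]
Since $\sqrt{w/n}\,\log n\asymp\sqrt{w/\mu}$, the two-constants theorem yields
\begin{equation}\label{eq:near}
|\Phi^{(r)}(w)|\le Cw^{\gamma-r-1/2}\,{\rm e}^{-c\sqrt{w/\mu}} .
\end{equation}

\emph{Step 3.} Taylor's formula at $3\ell$, with \eqref{eq:far} and \eqref{eq:near}, gives
\[
|\Phi(w_j)|\le Cn^{\gamma-1/2-\delta}+C\int_{w_j}^{3\ell}v^{\gamma-3/2}{\rm e}^{-c\sqrt{v/\mu}}\,{\rm d}v\qquad(0\le j<\ell).
\]
At most $Cv$ of the points $w_j$ lie below $v$. By Minkowski's inequality,
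\[
\Big(\sum_{j<\ell}|b_j|^2\Big)^{1/2}\le Cn^{\gamma-\delta}+C\int_0^\infty v^{\gamma-1}{\rm e}^{-c\sqrt{v/\mu}}\,{\rm d}v\le C\mu^\gamma .\qedhere
\]
\end{proof}

By Theorem~\ref{thm:main}, the symbol \eqref{eq:frac} with $0<\beta<1$ violates the corona condition. The leading blocks of $F$ and $F^T$ have the same eigenvalues at every point, so the two matrix-sequences have the same Weyl distribution. By Proposition~\ref{prop:cluster}, both preconditioned sequences are weakly clustered at $1$. No distributional information can therefore decide whether the corners may be neglected.

\section{Conclusions}\label{sec:end}

For the positive definite block structures considered here, the corona condition is necessary for neglecting the Hankel corners without loss of spectral equivalence. It is sufficient when the proper leading blocks of the symbol are regular. Cutting the matrix into independent slabs requires, in addition, exactly the condition $F_{\nu-1}\in A_2$.

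Three questions remain open. We have not determined whether regularity can be removed from item 2 of Theorem~\ref{thm:main}; it enters only through Lemma~\ref{lem:cut}. Our lower bounds concern condition numbers, and the number of conjugate gradient iterations may grow much more slowly when the outliers are few. Finally, the arguments rely on outer factorization in one variable, so multilevel blocks will need different tools.

\end{document}
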